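# Meta-Objectives of Policy Gradient Are Universal: The Limits of Bias Correction in Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-RL (GMRL) tunes meta-parameters by differentiating through $K$ steps of policy gradient. Feng et al. showed that the usual meta-gradient estimators carry a compositional bias and a multi-step Hessian bias, bounded both from above, and called for unbiased estimators. We show that the target of such estimators can be as complex as an arbitrary neural network. For every ReLU network there is a tabular MDP, with two actions and episodes of at most two steps, on which exact softmax policy gradient evaluates the network gate by gate and the meta-gradient differentiates it. The overhead is polynomial, and the simulation survives perturbations of the MDP. Three consequences follow. 1) The meta-gradient can have size $2^{K^{\Omega(1)}}$ for 99% of meta-parameters, and the **mean** of every estimator using $2^{K^{o(1)}}$ episodes predicts its sign essentially no better than a coin. 2) Tuning a single intrinsic reward is NP-hard to approximate, although it takes polynomial time when the inner loop is sampled. 3) Even with infinitely many samples, the autodiff and low-variance-curvature meta-gradients can follow any vector field, unrelated to the meta-objective.

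## 1 Introduction

GMRL improves a learner by differentiating through its updates. The quantity being tuned may be an initial policy [2], a discount factor [3] or an intrinsic reward [4]. Feng et al. [1] cast these methods as
$$
\max_\phi\; J^K(\phi):=J^{\rm Out}(\phi,\theta^K),\qquad \theta^{k+1}=\theta^k+\alpha\nabla_\theta J^{\rm In}(\phi,\theta^k),\tag{1}
$$
where the inner loop uses the expected policy gradient (EPG).

They traced the error of practical estimators of $\nabla J^K$ to two sources. The **compositional bias** arises because sampled inner iterates enter nonlinear functions. The **multi-step Hessian bias** arises because automatic differentiation (AD) ignores how the data depend on the policy. Their upper bounds grow exponentially in $K$. They examined off-policy learning and the low-variance curvature (LVC) estimator [5] as remedies, and left open the gap between (1) and its sampled counterpart.

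Upper bounds leave the main questions unanswered. Can the bias be removed at a reasonable cost? Would removing it make (1) solvable? How far can the Hessian bias change what is learned? Tabular softmax policies give grounds for optimism, since policy gradient then improves monotonically and converges to a global optimum [15]. One might expect trouble only near ties between actions.

We show that this expectation fails even when episodes last two steps and the same action is strictly better at every state under every policy. Our main result, Theorem 4.1, compiles any ReLU network into such an MDP. For bounded weights and fixed accuracy per gate, a network with $N$ gates needs $O(N)$ states and $O(N^2\log N/\alpha)$ inner steps. This answers the three questions as follows.

1. **The bias cannot be removed with a polynomial budget** (Theorems 4.3 and 4.4). The lower bound concerns the mean alone, allows infinite variance, and holds on average over the instances.
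2. **The unbiased target is intractable** (Theorem 4.5 and Proposition 4.6). With one scalar meta-parameter, it is NP-hard to tell whether the optimum of (1) is above $0.99$ or below $0.01$. The inner-loop noise that causes the compositional bias makes the same problem easy.
3. **The Hessian bias is unrestricted** (Theorem 4.7). The meta-objective and the direction field of AD and LVC can be prescribed independently.

The idea is to store numbers in the *times* at which states switch to their better action. In suitable coordinates, each state behaves like an integrate-and-fire neuron. The obstacle is that gradient ascent couples states symmetrically, so every gate pushes back on its inputs. Suppressing this feedback with geometrically decreasing weights would take exponentially many steps. We keep all gates at one scale and arrange that the feedback reaches a state only after it has switched, too weakly to switch it back.

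## 2 Related Work

**Meta-gradient estimation.** Missing sampling terms and their repair are studied in [5, 6, 7, 10]. Fallah et al. [8] prove convergence to stationary points of the sampled objective. Tang [9] analyses a bias-variance trade-off for one inner step. Beikmohammadi et al. [11] exhibit MDPs on which a Hessian-free method stalls while the true meta-gradient has order $\alpha$. Our closest predecessor is [1], whose objective and estimators we adopt.

**Chaotic unrolls.** Exploding derivatives, and the benefit of smoothing them with noise, are documented in [12, 13]. Yom [14] illustrates the effect with a doubling map. We prove that it occurs robustly for single-agent tabular policy gradient at every step size $\alpha\le1$. This is a different phenomenon from the slow convergence found by Li et al. [16] on long-horizon MDPs.

**Learning dynamics that compute.** Universality is known for gradient descent with a purpose-built architecture [17, 18] and for replicator dynamics in games [19]. Fearnley and Savani [20] embed circuits in MDPs solved by policy iteration. Sharma [21] proves NP-hardness of tuning gradient descent over a sample of designed piecewise-quadratic objectives, also by coding truth assignments into a tuning parameter. Our setting has no architecture, opponent or long horizon to exploit, and we must control derivatives as well as values. To our knowledge, no such simulation was known for meta-objectives.

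**Borrowed tools.** Computing with firing times goes back to Maass [22]. Stanojevic et al. [23] map ReLU networks exactly to spiking networks with directed connections, and we use their time-to-first-spike code. The tent-map network appears in Telgarsky [24]. That bounded-sample estimators have polynomial means is classical [25].

## 3 A Two-step Framework for Meta-gradient Estimation

We work in the intrinsic-reward case of (1), which [1] uses in its tabular experiments. Lower bounds for this case apply to the general framework.

**Two-step MDPs.** The states form two finite layers, and the initial distribution $\mu$ may charge both. Every state has actions $0$ and $1$. From the first layer, the transition kernel $P$ leads to the second layer or to one of the terminal outcomes *win* and *lose*. From the second layer it leads to a terminal outcome. The return $R(\boldsymbol\tau)$ of an episode is $1$ for a win and $0$ otherwise.

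The meta-parameter is $\phi\in[0,1]^d$. Each state $i$ has a feature $\psi(i)\in\mathbb R^d$, and action $1$ earns the bonus $\langle\phi,\psi(i)\rangle$. Let $R_\phi$ be $R$ plus the bonuses collected. We require $0\le R_\phi\le2$ and $\|\nabla_\phi R_\phi\|_\infty\le1$, and set
$$J^{\rm In}(\phi,\theta)=\mathbb E_\theta[R_\phi],\qquad J^{\rm Out}(\theta)=\mathbb E_\theta[R].$$

The policy is tabular softmax. Write $x_i=\theta(i,1)-\theta(i,0)$, $p_i=\sigma(x_i)=1/(1+e^{-x_i})$ and $v_i=p_i(1-p_i)$. The inner loop of (1) becomes
$$x_i^{k+1}=x_i^k+2\alpha\,v_i^k\,\frac{\partial J^{\rm In}}{\partial p_i}(\phi,p^k).\tag{2}$$

**Sampled inner loop.** REINFORCE with batch size $n$ replaces $\nabla_\theta J^{\rm In}$ by the average of $R_\phi(\boldsymbol\tau)\nabla_\theta\log\pi_\theta(\boldsymbol\tau)$ over $n$ fresh episodes. Its iterates $\hat\theta^k$ define $J_n^K(\phi)=\mathbb E[J^{\rm Out}(\hat\theta^K)]$.

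**AD and LVC.** The exact meta-gradient is $(\Xi^K)^\top\nabla J^{\rm Out}(\theta^K)$, where
$$\Xi^0=0,\qquad\Xi^{k+1}=(I+\alpha H^k)\,\Xi^k+\alpha\,\partial_\phi\nabla_\theta J^{\rm In}(\phi,\theta^k),\tag{3}$$
and $H^k=\nabla^2_\theta J^{\rm In}(\phi,\theta^k)$. In the limit of infinite batches, AD and LVC compute the same expression with $H^k$ replaced by
$$H_{\rm AD}=\sum_iA_i\,\nabla_\theta^2\log\pi_\theta(a|i),\qquad H_{\rm LVC}=\mathbb E\Big[R_\phi(\boldsymbol\tau)\sum_{(i,a)\in\boldsymbol\tau}\frac{\nabla_\theta^2\pi_\theta(a|i)}{\pi_\theta(a|i)}\Big].$$
Here $\nabla^2\log\pi_\theta(a|i)$ does not depend on $a$, and $A_i=\mathbb E[(R_\phi-\text{baseline}_i)\mathbf 1\{i\text{ visited}\}]$. We allow any values $0\le A_i\le2\Pr(i\text{ visited})$. On our instances this covers no baseline, the value baseline, and dropping the Hessian altogether. We call the resulting vectors $\mathbf g_{\rm AD}(\phi)$ and $\mathbf g_{\rm LVC}(\phi)$.

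**Networks.** A *network* has gates $1,\dots,N$, of which the first $d<N$ are inputs. It computes $y_g=\phi_g$ for $g\le d$, and
$$y_g=(a_g)_+,\qquad a_g=\beta_g-\sum_{f<g}w_{gf}\,y_f\qquad(g>d),\tag{4}$$
with rational $w_{gf},\beta_g\ge0$ and $\beta_N\le1$. A *weight bound* is an integer $B\ge1$ that bounds every $\beta_g$, every $\sum_fw_{gf}$ and every $\sum_gw_{gf}$.

**Remark.** The sign restriction loses nothing. Given a ReLU network with output in $[0,1]$, rescale its units to take values in $[0,1]$, add a gate $\bar y=(1-y)_+$ for each unit, and write each positive term $wy$ as $w-w\bar y$. A gate left with a negative bias is identically zero. Two more complement gates at the end ensure $\beta_N=1$.

## 4 Theoretical Analysis of Meta-objectives and Their Estimators

### 4.1 Universality

Below, $c$ denotes an absolute constant.

**Theorem 4.1 (Universality).** *Let a network with $N$ gates and weight bound $B$ be given, and let $\varepsilon\in(0,\frac12]$. In time polynomial in its description length, $B$ and $1/\varepsilon$, one can compute a two-step MDP with at most $2N+(2B/\varepsilon)^c\log(2N)$ states, features with $\|\psi(i)\|_\infty\le\varepsilon$, an initial policy, and a number $\Theta\le(2B/\varepsilon)^cN^2\log(2N)$ with the following properties.*

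*Action $1$ is strictly better than action $0$ at every state, under every policy and every $\phi$. For every $\alpha\in(0,1]$ and $K=\lfloor\Theta/\alpha\rfloor$, there are smooth functions $y_1,\dots,y_N$ of $\phi$ that satisfy the statements below at every $\phi\in[0,1]^d$. In them, $a_g=\beta_g-\sum_fw_{gf}y_f$ and $\Lambda_g=\max\{1,\max_{f<g}\|\nabla y_f\|_\infty\}$.*

**(a) Values.** *We have $|y_g-\phi_g|\le\varepsilon$ for $g\le d$, $|y_g-(a_g)_+|\le\varepsilon$ for $g>d$, and $|J^K-y_N|\le\varepsilon$.*

**(b) Gradients.** *We have $\|\nabla y_g-\nabla\phi_g\|_\infty\le\varepsilon$ for $g\le d$. If $g>d$ and $|a_f|\ge\varepsilon$ for all $d<f\le g$, then*
$$\|\nabla y_g-\mathbf 1\{a_g>0\}\nabla a_g\|_\infty\le\varepsilon\Lambda_g .$$
*If this condition holds for $g=N$ and $y_N\in[\varepsilon,1-\varepsilon]$, then $\|\nabla J^K-\nabla y_N\|_\infty\le\varepsilon\Lambda_N$.*

**(c) Robustness.** *The same conclusions hold for every two-step MDP and initial policy obtained by changing each entry of $\mu$, $P$ and $\theta^0$ by at most $(\varepsilon/(2BN))^c$.*

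*Proof.* See Appendix A. ∎

For a fixed network, the functions $y_g$ converge uniformly to the exact gate values as $\varepsilon\to0$. ReLU networks are uniformly dense in the continuous functions on a cube [26], which gives the following.

**Corollary 4.2.** *For every $\alpha\in(0,1]$, every continuous $V:[0,1]^d\to[0,1]$ is a uniform limit of meta-objectives of two-step MDPs.*

The cost in Theorem 4.1 is polynomial in the depth, whereas a deep network can amplify its input exponentially. This produces chaos.

**Theorem 4.3 (Robust chaos).** *Let $\alpha\in(0,1]$, $d=1$ and $D\ge2$.*

*(i) There is a two-step MDP with $\mathrm{poly}(D)$ states and $K\le\mathrm{poly}(D)/\alpha$ such that $|\nabla J^K(\phi)|\ge2^{D-1}$ on a set of measure at least $0.99$. This remains true under all perturbations of $\mu$, $P$ and $\theta^0$ of size $1/\mathrm{poly}(D)$.*

*(ii) There is a two-step MDP with $O(D)$ states and $K=O(D^2\log D/\alpha)$ such that $J^K$ takes values below $0.01$ and above $0.99$ on each of $2^D$ disjoint intervals.*

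*Proof.* See Appendix B.1. ∎

Two steps are needed here. Without transitions between the layers, the update (2) is increasing in $x_i$ and monotone in $\phi$. Each $p_i^K$ is then monotone in $\phi$, and $J^K$ has total variation at most $1$.

### 4.2 The Cost of Removing the Compositional Bias

An *$n$-episode estimator* is any algorithm that collects at most $n$ episodes, under adaptively chosen policies, and returns an integrable real number $\hat{\mathbf g}$.

**Theorem 4.4 (Irreducible bias).** *Let $\alpha\in(0,1]$, $d=1$ and $D\ge2$. There are two-step MDPs $\mathcal M_\xi$, $\xi\in[0,1]$, with $\mathrm{poly}(D)$ states, and $K\le\mathrm{poly}(D)/\alpha$, with the following property. The MDPs differ only in the winning probability of one action, which is affine in $\xi$. Let $\mathbf g(\xi)$ be the exact meta-gradient of $\mathcal M_\xi$ at $\phi=0$. For every $n$-episode estimator with $n\le2^D/1000$, the set of $\xi$ at which*
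$$|\mathbf g(\xi)|\ge2^{D-1}\qquad\text{and}\qquad \mathbf g(\xi)\cdot\mathbb E_\xi[\hat{\mathbf g}]\le0$$
*has measure at least $0.49$.*

*Proof.* See Appendix B.2. ∎

The constant $0.49$ cannot be raised above $1/2$, because one of the two constant estimators $\pm1$ has the wrong sign at most half of the time. The next result shows that even full knowledge of the MDP does not make (1) tractable.

**Theorem 4.5 (Hardness of the EPG objective).** *Fix a rational $\alpha\in(0,1]$. Given a two-step MDP with $d=1$, an initial policy, and $K$ in unary, it is NP-hard to distinguish $\max_\phi J^K(\phi)\ge0.99$ from $\max_\phi J^K(\phi)\le0.01$.*

**Proposition 4.6 (Tractability of the sampled objective).** *For every two-step MDP with $d=1$ and every $\alpha\in(0,1]$, we have $|\nabla J_n^K|\le4\alpha K\sqrt{nK+1}$. Hence an $\varepsilon$-maximiser of $J_n^K$ can be found, with probability $0.99$, from $\mathrm{poly}(n,K,1/\varepsilon)$ runs of the inner loop.*

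*Proof.* See Appendices B.3 and B.4. ∎

Thus the gap between the expected and sampled formulations, left open in [1], separates an NP-hard problem from one solvable in randomised polynomial time.

### 4.3 The Range of the Multi-step Hessian Bias

For $K=1$ the Hessian plays no role in (3), so AD and LVC are exact, as observed in [1]. For long inner loops, their direction need not bear any relation to the objective.

**Theorem 4.7 (Arbitrary Hessian bias).** *Let $V:[0,1]^d\to[0,1]$ and $G:[0,1]^d\to\mathbb R^d$ be continuous, and let $\alpha\in(0,1]$ and $\varepsilon>0$. There are a two-step MDP, an initial policy, an integer $K$ and a scale $\lambda>0$ such that, for all $\phi$,*
$$|J^K-V|\le\varepsilon,\qquad\|\lambda\,\mathbf g_{\rm AD}-G\|_\infty\le\varepsilon,\qquad\|\lambda\,\mathbf g_{\rm LVC}-G\|_\infty\le\varepsilon .$$

*Proof.* See Appendix C. ∎

The scale $\lambda$ is absorbed by the outer learning rate. For example, take $d=1$, $V(\phi)=\phi$ and $G=-1$. Projected ascent with either estimator, started at $\phi=1$, drives the return from at least $1-\varepsilon$ down to at most $\varepsilon$. For $d\ge2$, the field $G$ need not be a gradient.

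### 4.4 Implications for Existing Mitigations

**Off-policy learning.** Importance sampling, replay, learned models and unbiased Hessian estimators such as DiCE [6] all yield $n$-episode estimators. They may help on particular problems. By Theorem 4.4, none has a general guarantee of small bias with polynomially many episodes.

**Low-bias Hessian estimators.** In the tabular setting, LVC restores the diagonal blocks of the Hessian and omits the interactions between states. Our simulation runs through those interactions, which is why LVC fails together with AD in Theorem 4.7.

## 5 Conclusion

The meta-objective of exact softmax policy gradient can reproduce any ReLU network, in value and in gradient, on an MDP that one greedy improvement step would solve. As a result, the compositional bias cannot be removed with a polynomial budget, the objective without it is NP-hard to optimise, and the Hessian bias can point anywhere. Efficient guarantees for long inner loops must therefore restrict the environment beyond smoothness and a short horizon, or change the target. Proposition 4.6 shows that the sampled objective is one candidate.

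# Supplementary Material

Appendix A proves the simulation theorem. Appendix B derives the results on chaos and compositional bias, and Appendix C treats the Hessian bias. Appendix D states the limitations.

## A Proof of Theorem 4.1

In this appendix, $O(\cdot)$ hides factors bounded by a fixed polynomial in $B$. They never depend on $N$, $\alpha$, $\phi$ or $\delta$. We take $1/\delta=\lceil2B/\varepsilon\rceil^{c_0}$ for a sufficiently large absolute integer $c_0$.

### A.1 Construction

Set
$$\kappa=2B+1,\qquad W=\kappa+1,\qquad t_g=N/\delta+2Wg,\qquad T=t_N+W,$$
$$\Gamma=T/\delta,\qquad\ell=\lceil\log_2(N/\delta)\rceil,\qquad M=\ell/\delta^4,\qquad L=M/\delta .$$
Note that $T/t_g=1+O(\delta)$ for all $g$.

The first layer contains an *emitter* $e_g$ for every gate. The second layer contains a *collector* $c_g$ for every $g>d$, and *output states* $o_1,\dots,o_M$. Emitters and collectors are called *gate states*. With $b_g=\kappa-2\sum_{g'>g}w_{g'g}\ge1$, define
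$$
\begin{aligned}
F(\phi,p)={}&\sum_{g\le N}b_gp_{e_g}+\sum_{g\le d}\frac{\kappa\phi_g}{t_g}p_{e_g}+\frac1M\sum_{m=1}^M(\Gamma+p_{e_N})p_{o_m}\\
&+\sum_{g>d}\Big[p_{c_g}+\kappa\,p_{e_g}p_{c_g}+2\sum_{f<g}w_{gf}\big(p_{e_f}+(1-p_{e_f})p_{c_g}\big)\Big].
\end{aligned}
$$
Each term of $F(0,p)$ is a nonnegative coefficient times $p_e$, $p_i$, $p_ep_i$ or $(1-p_e)p_i$, where $e$ is in the first layer and $i$ is in the second. Let $Z$ be the sum of these coefficients, so that $\Gamma\le Z\le\Gamma+O(N)$.

The MDP works as follows. Draw a term with probability equal to its coefficient divided by $Z$, and start at the state in its first factor. At a second-layer state, action $1$ wins and action $0$ loses. At a first-layer state, the agent loses unless its action matches the factor, that is, $1$ for $p_e$ and $0$ for $1-p_e$. If it matches, the agent moves to the state in the second factor, or wins if there is none.

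The drawn term affects only the first transition, so averaging over it defines $\mu$ and $P$. For $g\le d$, let $\psi(e_g)$ be $\kappa/(t_gZ\mu(e_g))$ times the $g$-th unit vector. All other features vanish. Since $Z\mu(e_g)\ge\kappa$, the features have size at most $\delta$. By construction,
$$J^{\rm In}=F(\phi,p)/Z,\qquad J^{\rm Out}=F(0,p)/Z .$$

With $\eta=2\alpha/Z$, the recursion (2) reads
$$s_i^k:=x_i^{k+1}-x_i^k=\eta\,v_i^kh_i^k,\tag{5}$$
where $h_i=\partial F/\partial p_i$. Explicitly,
$$
\begin{aligned}
h_{e_g}&=\kappa+\kappa p_{c_g}-2\sum_{g'>g}w_{g'g}\,p_{c_{g'}}+\frac{\mathbf 1\{g=N\}}M\sum_mp_{o_m},\\
h_{c_g}&=1+\kappa p_{e_g}+2\sum_{f<g}w_{gf}(1-p_{e_f}),\qquad h_{o_m}=\frac{\Gamma+p_{e_N}}M .
\end{aligned}\tag{6}
$$
For an input gate, $\kappa\phi_g/t_g$ replaces $\kappa p_{c_g}$. All $h_i$ are positive on the whole cube, so action $1$ is always strictly better.

Let $U(x)=2x+2\sinh x$, which satisfies $U'(x_i)=1/v_i$. Put $u_i=\nu_iU(x_i)/L$, where $\nu_i=1$ for gate states and $\nu_i=M$ for output states. The initial policy is given by
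$$u_{e_g}^0=-\kappa t_g,\qquad u_{c_g}^0=-t_g+2\beta_g-2\sum_fw_{gf}t_f,\qquad u^0_{o_m}=-\Gamma T-W-\frac mM .$$
Let $\Delta=\eta/L$, and write $x(t)=x^{\lfloor t/\Delta\rfloor}$, and likewise for other quantities. With $\Theta=TZL/2$ we have $x^K=x(T)$. The number of states and $\Theta$ obey the stated bounds.

To cover perturbations, we analyse a slightly more general system. From now on, $h_i$ is the expression in (6) plus a smooth function $\zeta_i(\phi,p)$, and $J^{\rm Out}=F(0,p)/Z+\zeta_0(p)$. Part (a) uses only condition (H0) below. Part (b) also uses (H1).

- **(H0)** We have $|\zeta_i|=O(\delta/T)$ for gate states, $|\zeta_i|\le\delta/(LT)$ for output states, and $|\zeta_0|=O(\delta)$. Each $U(x_i^0)$ is within $\delta$ of its nominal value.
- **(H1)** We have $\|\nabla_{\phi,p}\,\zeta_i\|_1\le\delta/(MLT)$ for all $i$, including $i=0$.

### A.2 Switching times

We use three elementary facts. They follow from $e^{|x|}-1\le|U(x)|\le2e^{|x|}$ and $(\log v)'=1-2p$:
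$$\min(p,1-p)\le\frac2{|U(x)|},\qquad|x|\le\log(1+|U(x)|),\qquad\frac{v(x+s)}{v(x)}=1+(1-2p)s+O(s^2).\tag{7}$$
The last holds for $|s|\le1$.

Gate states have $\frac12\le h_i=O(1)$. Since $\eta\le2/\Gamma\le2\delta^2/N$, every state has $0<\eta h_i=O(\delta/\ell)$. In particular, all logits increase. A gate state *switches* at the first time $\tau_i$ at which $u_i\ge0$. To define $\tau_i$, we continue the recursion beyond $K$ if necessary.

**Lemma A.1.** *For every state and every $t\le T$,*
$$U(x_i(t))=U(x_i^0)+L\int_0^th_i+O(\delta).\tag{8}$$
*For every gate state, $u_i(\tau_i)=O(\delta)$ and*
$$\int_0^T\big|p_i(t)-\mathbf 1\{t\ge\tau_i\}\big|\,dt=O(\delta).\tag{9}$$
*Moreover, whenever $|t-\tau_i|\ge\delta$,*
$$\big|p_i(t)-\mathbf 1\{t\ge\tau_i\}\big|=O\big(1/(L|t-\tau_i|)\big).\tag{10}$$

*Proof.* By (5) and (7), one step increases $U(x_i)$ by $\eta h_i^k(1+O(s_i^k))$. Thus $|U(x_i^k)|$ is polynomial in $N/\delta$ for $k\le K+1$, and $\sum_{k\le K}s_i^k=O(\ell)$ by (7). The errors sum to $O(\ell\,\eta\max h_i)=O(\delta)$, and a final partial step also contributes $O(\delta)$. This proves (8). The overshoot at $\tau_i$ is at most one step, so $u_i(\tau_i)=O(\delta)$.

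The integrand in (9) is $\min(p_i,1-p_i)\le2v_i$, and $\Delta v_i^k\le2s_i^k/L$. Hence the integral is $O(\ell/L)$. Finally, $u_i$ grows by at least $\Delta/4$ per step, so $|u_i(t)|\ge|t-\tau_i|/8$ when $|t-\tau_i|\ge\delta$. Now (7) gives (10). ∎

For $t\le T-1$, equation (8) gives $u_{o_m}(t)\le-\Gamma+T\le-\Gamma/2$, and therefore $p_{o_m}(t)\le4\delta^2/T$. Until then, the output states act on $e_N$ as a perturbation of the size allowed in (H0). Substituting (6) and (9) into (8), we obtain, for $t\le T-1$,
$$
\begin{aligned}
u_{e_g}(t)&=\kappa(t-t_g)+\kappa(t-\tau_{c_g})_+-2\sum_{g'>g}w_{g'g}(t-\tau_{c_{g'}})_++O(\delta),\\
u_{c_g}(t)&=t-t_g+2\beta_g-2\sum_{f<g}w_{gf}\big(t_f-\min(t,\tau_{e_f})\big)+\kappa(t-\tau_{e_g})_++O(\delta).
\end{aligned}\tag{11}
$$
For an input gate, $\kappa\phi_gt/t_g$ replaces $\kappa(t-\tau_{c_g})_+$.

**Lemma A.2.** *The states of gate $g$ switch in the window $[t_g-\kappa,t_g+\kappa]$, and $\tau_{e_g}\le t_g+O(\delta)$.*

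*Proof.* Suppose some state switches before its window. Let $t$ be the earliest such time and $g$ the corresponding gate.

Take any gate $f$ and any $t'\le\min(t,t_f+1)$. By the choice of $t$, no collector of a gate after $f$ has switched strictly before $t'$. So (11) gives
$$u_{e_f}(t')\ge\kappa(t'-t_f)-O(\delta).\tag{12}$$
It follows that $\min(t,\tau_{e_f})\le t_f+O(\delta)$. No state of gate $g$ has switched strictly before $t$. As $t<t_g-\kappa$, equation (11) now yields
$$u_{c_g}(t)\le t-t_g+2B+O(\delta)<0,\qquad u_{e_g}(t)\le\kappa(t-t_g+1)+O(\delta)<0.$$
This contradicts a switch at time $t$.

So no state switches early, and (12) holds for all $t'\le t_f+1$. This gives $\tau_{e_f}\le t_f+O(\delta)$ for every $f$. Finally, $t_f-\tau_{e_f}\le\kappa$, and hence
$$u_{c_g}(t_g+\kappa)\ge\kappa-2B\kappa+\kappa^2-O(\delta)>0 .\qquad∎$$

Consecutive windows are at distance $2$, so the gates operate one after another.

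### A.3 Proof of part (a)

Define
$$y_g=\int_0^{t_g+W}p_{e_g}(t)\,dt-W .$$
The integral is a finite linear combination of iterates, so $y_g$ is smooth in $\phi$. By (9), $y_g=t_g-\tau_{e_g}+O(\delta)$.

Abbreviate $e=e_g$ and $c=c_g$. For $g>d$, Lemma A.2 reduces (11), on the window of gate $g$, to
$$u_e=\kappa(t-t_g)+\kappa(t-\tau_c)_++O(\delta),\qquad u_c=t-t_g+2a_g+\kappa(t-\tau_e)_++O(\delta).$$
Evaluating at the two switching times gives one of two cases.

- If $\tau_c\le\tau_e$, then $\tau_c=t_g-2a_g+O(\delta)$ and $\tau_e=t_g-a_g+O(\delta)$. In particular, $a_g\ge-O(\delta)$.
- If $\tau_e<\tau_c$, then $\tau_e=t_g+O(\delta)$ and $\tau_c=t_g-2a_g/W+O(\delta)$. In particular, $a_g\le O(\delta)$.

In both cases $y_g=(a_g)_++O(\delta)$. For an input gate, $\tau_e=t_g/(1+\phi_g/t_g)+O(\delta)$. Since $t_g\ge1/\delta$, this gives $y_g=\phi_g+O(\delta)$.

Let $\Phi=\sigma\circ U^{-1}$. By (8), the output states end at
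$$p^K_{o_m}=\Phi(U_m),\qquad U_m=\frac{y_N-m/M}\delta+O(\delta).\tag{13}$$
By (7), $p_{o_m}^K$ is within $O(\sqrt\delta)$ of $\mathbf 1\{m/M<y_N\}$ unless $|y_N-m/M|\le\sqrt\delta$. Also, $y_N$ is within $O(\delta)$ of $[0,1]$, because $\beta_N\le1$ and every $y_f\ge-O(\delta)$. Since $\Gamma/Z=1-O(\delta)$, we conclude that
$$J^K=\frac1M\sum_mp^K_{o_m}+O(\delta)=y_N+O(\sqrt\delta).\qquad∎$$

### A.4 Proof of part (b)

Fix a coordinate of $\phi$ and denote the derivative in it by a dot. Put
$$z_i=\dot u_i=\frac{\nu_i\dot x_i}{Lv_i},\qquad Y(t)=1+\max_i\max_{t'\le t}|z_i(t')|,\qquad Q_i(t)=\int_0^t\dot p_i .$$

**Step 1: linearised equations.** Differentiating (5) gives
$$\dot x_i^{k+1}=\big(1+(1-2p_i^k)s_i^k\big)\dot x_i^k+\eta v_i^k\dot h_i^k.$$
On dividing by $v_i^{k+1}$, the first-order term cancels by (7):
$$z_i^{k+1}=\big(1+O((s_i^k)^2)\big)z_i^k+(1+O(\delta))\,\Delta\,\nu_i\dot h_i^k.\tag{14}$$
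Since $p_i^{k+1}-p_i^k=(1+O(\delta))\,\eta(v_i^k)^2h_i^k$, we have $\sum_k(s_i^k)^2=O(\delta)$ and
$$\Delta\cdot\dot p_i^k=(1+O(\delta))\frac{z_i^k}{\nu_ih_i^k}\,(p_i^{k+1}-p_i^k).\tag{15}$$
Hence $\int_0^t|\dot p_i|$ is $O(Y(t))$ for gate states and $O(Y(t)/\Gamma)$ for output states. Also $|\dot p_i|\le LY$, so (H1) gives $\nu_i\int_0^t|\dot\zeta_i|\le\delta Y(t)$. It follows from (6) that $\nu_i\int_0^t|\dot h_i|=O(Y(t))$, and that a single step contributes $O(\delta Y(t))$ to this integral.

Summing (14) from $z_i^0=0$, we get, for $t\le T$,
$$
\begin{aligned}
z_{e_g}(t)&=\kappa Q_{c_g}(t)-2\sum_{g'>g}w_{g'g}Q_{c_{g'}}(t)+O(\delta Y(t)),\\
z_{c_g}(t)&=\kappa Q_{e_g}(t)-2\sum_{f<g}w_{gf}Q_{e_f}(t)+O(\delta Y(t)),\\
z_{o_m}(t)&=Q_{e_N}(t)+O(\delta Y(t)).
\end{aligned}\tag{16}
$$
For an input gate, $\kappa\dot\phi_gt/t_g$ replaces $\kappa Q_{c_g}(t)$.

**Step 2: localisation.** For a gate state, let $I_i=[\tau_i-\delta,\tau_i+\delta]$. By (10), $p_i$ increases by only $O(\delta)$ outside $I_i$. So (15) gives
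$$\int_{[0,t]\setminus I_i}|\dot p_i|=O(\delta Y(t)).\tag{17}$$

Now assume that $|a_f|\ge\varepsilon$ for all $d<f\le g$, and let $i$ belong to a gate $f\le g$. By Lemma A.2 and the two cases in A.3, $I_i$ is disjoint from the interval of every other gate state. On $I_i\cap[0,t]$, therefore, $h_i$ varies by $O(\delta)$. By (16) and (17), $z_i$ varies there by $O(\delta Y(t))$.

Let $q_i$ be the value of $z_i/h_i$ at time $\tau_i-\delta$. Then (15) and (17) give
$$Q_i(t)=q_i\,p_i(t)\,\mathbf 1\{t\ge\tau_i-\delta\}+O(\delta Y(t)).\tag{18}$$

**Step 3: one gate.** Write $Y_g=Y(t_g+W)$, and let $\approx$ denote equality up to $O(\delta Y_g)$. By (18), $\dot y_g=Q_e(t_g+W)\approx q_e$. On $[t_g-W,t_g+W]$, equation (17) gives $Q_{e_f}\approx\dot y_f$ for $f<g$, and $Q_i\approx0$ for states of later gates. We now read off $q_c$ and $q_e$ from (6) and (16).

- If $a_g\ge\varepsilon$, the collector switches first, with $h_c=1+O(\delta)$ and $z_c\approx2\dot a_g$. So $q_c\approx2\dot a_g$. The emitter then switches with $h_e=2\kappa+O(\delta)$ and $z_e\approx\kappa q_c$. So $q_e\approx\dot a_g$.
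- If $a_g\le-\varepsilon$, the emitter switches first, with $z_e\approx0$. So $q_e\approx0$. The collector then switches with $h_c=W+O(\delta)$, and $q_c\approx2\dot a_g/W$.
- For an input gate, $h_e=\kappa+O(\delta)$ and $z_e\approx\kappa\dot\phi_g$. So $q_e\approx\dot\phi_g$.

These are the claimed relations, with error $O(\delta Y_g)$.

It remains to bound $Y_g$. The same computation applies to every gate $f\le g$, so $|q_i|=O(\Lambda_g+\delta Y_g)$ for their states. For $t\le t_g+W$, the states of later gates have $Q_i(t)=O(\delta Y_g)$. By (16) and (18),
$$Y_g=O(\Lambda_g)+O(\delta Y_g).$$
Hence $Y_g=O(\Lambda_g)$, and all the errors above are $O(\delta\Lambda_g)$.

**Step 4: the output.** We have $\dot J^K=\sum_i(\partial J^{\rm Out}/\partial p_i)\,\dot p_i^K$. The term $\zeta_0$ contributes $O(\delta Y_N)$ by (H1). For gate states, $T-\tau_i\ge1$, so (10) gives
$$v_i^K=O(1/L),\qquad|\dot p_i^K|=L(v_i^K)^2|z_i^K|=O(\Lambda_N/L).\tag{19}$$
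Their coefficients in $\dot J^K$ sum to $O(N/Z)=O(\delta)$, so they contribute $O(\delta\Lambda_N)$.

Each output state has coefficient $(1+O(\delta))/M$. Moreover, $\dot p_{o_m}^K=\Phi'(U_m)z^K_{o_m}/\delta$ and $z^K_{o_m}=\dot y_N+O(\delta\Lambda_N)$. Since $\Phi'=v^2$, we have $|(\log\Phi')'|\le\frac12$. By (13), the $U_m$ lie within $O(\delta)$ of a grid of spacing $1/(M\delta)\le\delta$. For $y_N\in[\varepsilon,1-\varepsilon]$, it follows that
$$\frac1{M\delta}\sum_m\Phi'(U_m)=(1+O(\delta))\Big[\Phi\Big(\frac{y_N}\delta\Big)-\Phi\Big(\frac{y_N-1}\delta\Big)\Big]=1+O(\delta/\varepsilon).$$
As $|\dot y_N|=O(\Lambda_N)$, we obtain $\dot J^K=\dot y_N+O(\delta\Lambda_N/\varepsilon)$. ∎

### A.5 Proof of part (c)

In a two-step MDP, $J^{\rm In}$ is a polynomial of bounded degree in $(\phi,p)$. Its coefficients are sums of polynomially many products of boundedly many entries of $\mu$, $P$ and $\psi$. Changing $\mu$, $P$ and $\theta^0$ by $\rho$ therefore changes each $h_i$, its gradient, $J^{\rm Out}$, its gradient, and $U(x_i^0)$ by at most $\rho\cdot\mathrm{poly}(N/\delta)$. So (H0) and (H1) hold for an inverse-polynomial $\rho$. This also allows the initial logits to be rounded to rationals. ∎

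**Remark (uniform initial policies).** Parts (a) and (b) also hold from the uniform policy, at polynomial cost, if more actions are allowed. For a large integer $A$, give state $i$ exactly $n_1=\lceil A/(1-p_i^0)\rceil$ copies of action $1$ and $n_0=\lceil A/p_i^0\rceil$ copies of action $0$. Copies keep equal logits. The log-odds of the two groups start at $x_i^0+O(1/A)$ and follow (2), with $2\alpha$ replaced by $\alpha(1/n_0+1/n_1)=(1+O(1/A))\alpha/A$. For polynomially large $A$, this is our system with step size $\alpha/(2A)$ and a perturbation satisfying (H0) and (H1).

## B Proofs of the Results on Chaos and Compositional Bias

The *tent chain* has input gate $X_0$, and its stage $j$ consists of the gates
$$\bar X_j=(1-X_j)_+,\quad X_j^-=(\tfrac12-X_j)_+,\quad X_j^+=(\tfrac12-\bar X_j)_+,\quad X_{j+1}=(1-2X_j^--2X_j^+)_+ .$$
It has weight bound $4$. An exact stage computes $\mathsf T(x)=(1-|2x-1|)_+$ for every real $x$. From now on, these symbols denote the functions of $\phi$ supplied by Theorem 4.1. Part (a) gives
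$$|X_0-\phi|\le\varepsilon,\qquad|X_{j+1}-\mathsf T(X_j)|\le7\varepsilon.\tag{20}$$

**Lemma B.1.** *Let $\varepsilon\le10^{-4}$, $C_0=[\frac18,\frac14]$ and $C_1=[\frac34,\frac78]$. For every string $b\in\{0,1\}^D$, indexed from $0$, there is a closed interval on which $X_{3j}\in C_{b_j}$ for all $j<D$, and on which $X_{3D}$ takes every value in $[49\varepsilon,1-49\varepsilon]$.*

*Proof.* We use induction on $D$. The case $D=0$ follows from (20). Given the interval for $D$, continuity provides a closed subinterval that $X_{3D}$ maps onto $C_{b_D}$. The map $\mathsf T^3$ sends the endpoints of $C_{b_D}$ to $0$ and $1$. Since $\mathsf T$ is $2$-Lipschitz, $|X_{3D+3}-\mathsf T^3(X_{3D})|\le49\varepsilon$. The intermediate value theorem completes the step. ∎

### B.1 Proof of Theorem 4.3

For (ii), take $3D$ stages and $\varepsilon=10^{-4}$. The intervals of Lemma B.1 are disjoint, and $|J^K-X_{3D}|\le\varepsilon$.

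For (i), take $D$ stages and $\varepsilon=10^{-6}/D$. Let
$$\mathcal L=[10\varepsilon,\tfrac12-10\varepsilon],\qquad\mathcal R=[\tfrac12+10\varepsilon,1-10\varepsilon],$$
and let $E_j$ be the set of $\phi$ at which $X_0,\dots,X_{j-1}$ all lie in $\mathcal L\cup\mathcal R$. On $E_{j+1}$, part (a) shows that all pre-activations up to stage $j$ have absolute value at least $9\varepsilon$. So part (b) applies.

Suppose inductively that $2|\dot X_j|$ bounds both $1$ and the derivatives of all earlier gates. Each gate of stage $j$ then has derivative error at most $2\varepsilon|\dot X_j|$, and the first three have derivatives of size at most $2|\dot X_j|$. Adding the errors gives
$$\dot X_{j+1}=\pm2\dot X_j(1+\vartheta),\qquad|\vartheta|\le7\varepsilon,\tag{21}$$
with sign $+$ if $X_j\in\mathcal L$ and sign $-$ if $X_j\in\mathcal R$. This continues the induction, which starts from $|\dot X_0-1|\le\varepsilon$. Thus $|\dot X_j|\ge0.999\cdot2^j$ on $E_j$ for all $j\le D$.

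It follows by induction that $E_j$ consists of at most $2^j$ disjoint intervals, on each of which $X_j$ is strictly monotone. By (20), the values of $X_j$ outside $\mathcal L\cup\mathcal R$ lie in a set of length $54\varepsilon$. Hence $|E_j\setminus E_{j+1}|\le55\varepsilon$, and $|E_{D+1}|\ge0.999$.

On $E_{D+1}$, part (b) gives $|\dot J^K-\dot X_D|\le2\varepsilon|\dot X_D|$, so $|\dot J^K|\ge2^{D-1}$. We used only (a) and (b), so robustness follows from (c). ∎

### B.2 Proof of Theorem 4.4

Take the MDP of Theorem 4.3(i). At the input emitter $e_1$, action $1$ wins with probability $9/13$ and loses otherwise. Let $\mathcal M_\xi$ raise this winning probability by $\xi\psi(e_1)\le\delta$.

The inner loop of $\mathcal M_\xi$ at $\phi$ is that of $\mathcal M_0$ at $\phi+\xi$. Its outer objective has the extra term $\xi\psi(e_1)\mu(e_1)p_{e_1}$. By (19), this term changes the meta-gradient by at most $\varepsilon\Lambda_N$. So for $\xi\in E_{D+1}$, the number $\mathbf g(\xi)$ has the sign of $\dot X_D(\xi)$ and size at least $2^{D-1}$.

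Next we show that $\mathsf P(\xi)=\mathbb E_\xi[\hat{\mathbf g}]$ is a polynomial of degree at most $n$. Fix the internal randomness of the estimator, including that used to draw actions. There are then finitely many transcripts. The probability of each is a constant times at most $n$ factors affine in $\xi$, because an episode visits $e_1$ at most once. The conditional mean is therefore a polynomial of degree at most $n$. Write it by Lagrange interpolation at $n+1$ fixed points and integrate over the internal randomness to obtain the claim.

If $\mathsf P$ is identically zero, we are done. Otherwise it has at most $n$ roots. Each interval of $E_{D-1}$ has length at most $1.002\cdot2^{1-D}$, so those containing a root have total length at most $0.003$.

On every other interval of $E_{D-1}$, the sign of $\mathsf P$ is constant. Such an interval meets $E_D$ in at most two pieces, each of length at most $2^{-D}/0.999$. By (21), $\dot X_D$ has opposite signs on the two pieces, so $\mathsf P$ agrees with it on at most one. These agreeing pieces have total length at most $0.501$.

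Therefore $\mathbf g\,\mathsf P\le0$ on a subset of $E_{D+1}$ of measure at least $0.999-0.003-0.501>0.49$. ∎

### B.3 Proof of Theorem 4.5

Take a 3-CNF formula with variables indexed by $j=0,\dots,D-1$ and with $r$ clauses. Use the tent chain with $3D$ stages. Represent variable $j$ by the gate $X_{3j}^+$ and its negation by $X_{3j}^-$. For each clause $C$, add the gate
$$k_C=\Big(1-8\sum_{\text{literals of }C}\text{literal gate}\Big)_+ ,$$
and end with the output gate $(1-\sum_Ck_C)_+$. The weight bound is $O(r)$. Apply Theorem 4.1 with $\varepsilon=10^{-4}/r$. The resulting MDP and $K$ have polynomial size, and every simulated gate is at least $-\varepsilon$.

Suppose that $b$ is a satisfying assignment, and take $\phi$ in its interval from Lemma B.1. The gate of each true literal is at least $\frac14-2\varepsilon$. Every clause gate then has a negative pre-activation, so $k_C\le\varepsilon$. Hence $J^K(\phi)\ge1-(r+2)\varepsilon\ge0.99$.

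Suppose instead that the formula is unsatisfiable, and take any $\phi$. Declare variable $j$ true when $X_{3j}(\phi)>\frac12$. The gate of each false literal is at most $2\varepsilon$. Some clause has only false literals, and its gate satisfies $k_C\ge1-49\varepsilon$. Hence $J^K(\phi)\le(51+r)\varepsilon\le0.01$. ∎

### B.4 Proof of Proposition 4.6

An episode visits at most two states, each once. So $\|\nabla\log\pi_\theta(\boldsymbol\tau)\|_2\le2$ and $-\frac12I\preceq\nabla^2\log\pi_\theta(\boldsymbol\tau)\preceq0$.

Hold all sampled episodes fixed. Since $0\le R_\phi\le2$ and $\alpha\le1$, the Jacobian in $\theta$ of a REINFORCE step is symmetric with spectrum in $[0,1]$. The derivative of the step in $\phi$ has norm at most $2\alpha$. Therefore $\|\partial_\phi\hat\theta^k\|_2\le2\alpha k$.

The value $J_n^K$ is the expected return of one further episode drawn from $\hat\theta^K$. Differentiating the finite sum over all $nK+1$ episodes gives $\nabla J_n^K=\mathbb E[R\,S]$. Here $R$ is the last return, and $S$ is the sum of the scores $\langle\nabla\log\pi_{\hat\theta^k}(\boldsymbol\tau),\partial_\phi\hat\theta^k\rangle$ of the episodes. These scores are martingale differences bounded by $4\alpha K$. Hence $\mathbb E[S^2]\le16\alpha^2K^2(nK+1)$, and Cauchy–Schwarz gives the derivative bound.

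A grid of polynomial size therefore contains an $\varepsilon/2$-maximiser. By Hoeffding's inequality, polynomially many runs estimate all grid values to within $\varepsilon/4$ with probability $0.99$. ∎

## C Proof of Theorem 4.7

After rescaling $G$ and $\varepsilon$, assume $\|G\|_\infty\le1$. Choose a network whose output is within $\varepsilon/4$ of $V$ and which has, for each $j\le d$, a non-input gate $g_j$ within $\varepsilon/4$ of $(G_j+1)/2$. Fix this network and let $\delta\to0$ in the construction of Appendix A. In this appendix, $O(\cdot)$ may depend on the network. Thus $T=O(1/\delta)$, $T-t_g=O(1)$ and $L\ge\delta^{-5}$.

**Probes.** Put $\omega=\delta/(LT)$ and $\gamma_j=(T-t_{g_j}+\frac12)/T\in(0,1)$. For each $j$, add $L$ *gated* and $L$ *free* second-layer states, all starting at $p_i=\frac12$. A gated probe and a free probe add to $F$, respectively, the terms
$$\omega(1+\phi_j)\,p_{e_{g_j}}p_i\qquad\text{and}\qquad\omega(1-\gamma_j\phi_j)\,p_i .$$
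These terms are realised as in A.1, with $Z$ equal to the new sum of coefficients. The features of the probes are the $j$-th unit vector and $-\gamma_j$ times that vector.

The probes change the fields $h_i$ of the emitters by $O(L\omega)=O(\delta/T)$, and they change $J^{\rm Out}$ by less. So (H0) holds and Appendices A.2 and A.3 apply. In particular, $|J^K-V|\le\varepsilon$ for small $\delta$.

**The estimated Jacobian.** Both surrogate Hessians are block diagonal over states. Fix $j$, and let $\chi_i^k$ be the estimate of $\partial x_i^k/\partial\phi_j$ produced by (3). Then $\chi_i^0=0$ and
$$\chi_i^{k+1}=\mathsf m_i^k\chi_i^k+\eta v_i^k\frac{\partial h_i}{\partial\phi_j},\qquad
\mathsf m_i^k=\begin{cases}1-2\alpha A_i^kv_i^k&\text{for AD},\\1+(1-2p_i^k)s_i^k&\text{for LVC}.\end{cases}$$
The $j$-th coordinate of the estimated meta-gradient is
$$\frac1Z\sum_iv_i^K\,\frac{\partial F}{\partial p_i}(0,p^K)\,\chi_i^K.\tag{22}$$
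Only states with $\partial h_i/\partial\phi_j\ne0$ contribute. These are the probes of index $j$ and the two emitters $e_j$ and $e_{g_j}$.

**Contribution of the probes.** We have $K\eta\omega\le LT\omega=\delta$, so $v_i=\frac14+O(\delta)$ throughout. A probe is visited with probability at most $\omega/Z$. For both estimators, therefore, $\mathsf m_i^k=1+O(\eta\omega)$, and every product of these multipliers is $1+O(\delta)$.

By (9), $\int_0^Tp_{e_{g_j}}=T-t_{g_j}+y_{g_j}+O(\delta)$. Hence
$$\chi_i^K=\frac{L\omega}4\times\begin{cases}T-t_{g_j}+y_{g_j}+O(\delta)&\text{for a gated probe},\\-(T-t_{g_j}+\frac12)+O(\delta)&\text{for a free probe}.\end{cases}$$
In both cases, the coefficient of $\chi_i^K$ in (22) is $(1+O(\delta))\,\omega/(4Z)$. Set $\lambda=32Z/(L\omega)^2=O(Z\delta^{-4})$. The $2L$ probes together contribute
$$\lambda^{-1}\big(2y_{g_j}-1+O(\delta)\big).$$

**Contribution of the two emitters.** Here $|\partial h_i/\partial\phi_j|=O(\delta)$, and $v_i^K=O(1/L)$ by (10).

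For AD we have $\mathsf m_i^k\in[0,1]$, so
$$|\chi_i^K|\le O(\delta)\sum_k\eta v_i^k=O(\delta\ell)=O(1).$$
For LVC, (7) gives $\mathsf m_i^k=(1+O((s_i^k)^2))\,v_i^{k+1}/v_i^k$. Since $\sum_k(s_i^k)^2=O(\delta)$, we get
$$|\chi_i^K|=O(v_i^KK\eta\delta)=O(v_i^KLT\delta)=O(1).$$
In either case, the emitters contribute $O(1/(LZ))=O(\delta/\lambda)$ to (22).

So $\lambda$ times (22) equals $2y_{g_j}-1+O(\delta)$, uniformly in $\phi$ and for both estimators. As $\delta\to0$, the function $y_{g_j}$ converges uniformly to the exact gate value. For small $\delta$, the scaled estimate is therefore within $\varepsilon$ of $G_j$. ∎

## D Limitations

Our MDPs are constructed. They rule out general guarantees, but they do not show that benchmark environments behave in this way, and we report no experiments.

The errors in Theorem 4.1 are per gate, and later gates may amplify them. Uniform approximation of the exact network function can therefore require a much smaller $\varepsilon$. Theorems 4.3–4.5 use only the per-gate statement. The robustness radius is inverse polynomial, and we have not optimised any exponent.

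Theorem 4.4 assumes a fixed bound on the number of episodes. It does not cover estimators whose sample size is random and unbounded.

Theorem 4.7 is qualitative. The MDP, $K$ and $\lambda$ depend on $V$, $G$ and $\varepsilon$. The scale $\lambda$ is large, so the theorem prescribes the biased fields only up to a common positive factor.
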